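# Subspace Structure of the Barrier Hessian in Degenerate Convex Programs with Analytic or Polynomial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Murray, Lootsma and M. H. Wright showed that, near a nondegenerate solution, the ill-conditioning of a barrier Hessian is tied to two fixed subspaces defined by the active constraints. This paper describes the Hessian without assuming linear independence, strict complementarity, a second-order condition or uniqueness of the solution. We treat self-concordant barrier functions for convex problems with a nonempty interior and a nonempty bounded solution set, including semidefinite programs of this kind.

For real-analytic data, we show that a single orthogonal basis and a diagonal scaling by rational powers of the barrier parameter keep the condition number bounded as the trajectory converges. The basis and the exponents are the same for every such barrier. For polynomial data, our main result covers the whole trajectory, with bounds independent of the coefficients. The trajectory splits into at most $N$ arcs. On each arc the Hessian is, within a factor polynomial in the dimension and the self-concordance parameter, one constant matrix of condition number at most $N$, scaled diagonally in one fixed basis. Here $N$ is singly exponential in a polynomial of the dimension, and exponential growth is unavoidable in both of its roles. A fixed basis need not exist for nonconvex polynomial problems or for convex problems with entropy constraints. Finally, the Cholesky pivots reveal the limiting exponents in any pivot order, and diagonal pivoting reveals the subspaces.

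## 1. Introduction

### 1.1. Background

The linear systems solved by a barrier method usually become ill-conditioned as the barrier parameter $\mu$ tends to zero. Lootsma [Loot69] and Murray [Mur71] determined the sizes of the eigenvalues on the barrier trajectory. M. H. Wright [Wr92] described the Hessian in a region near the solution, assuming independent active gradients, strict complementarity and a positive definite reduced Hessian. She proved that the large and small eigenvalues belong to invariant subspaces close to two *fixed* subspaces, namely the range and null spaces defined by the active constraints. She recovered these subspaces from a Cholesky factor, and used them to replace the Newton equations by well-conditioned systems.

These assumptions often fail, notably in semidefinite programming, and we ask how much of the structure depends on them. In linear programming they are not needed. There the Hessian is $A^T\Delta^2A$, with $A$ constant and $\Delta$ diagonal, and one of finitely many changes of basis always reduces the ill-conditioning to a diagonal scaling [MOT04]. Nonlinear constraints supply no such constant matrix.

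The known results for nonlinear problems are of two kinds. Some retain part of the regularity. Wright and Orban [WO02] keep a second-order sufficient condition, and the three groups of eigenvalues familiar in semidefinite programming are derived under strict complementarity and nondegeneracy [AHO98, Toh04]. Others allow degeneracy and describe the trajectory, through rates of convergence [Stu00, SWW19] or expansions in fractional powers of $\mu$ [BM23, MST26].

Such expansions imply that the eigenvalues of the Hessian behave like powers of $\mu$ and that its eigenvectors can be chosen to converge. This does not produce usable fixed subspaces. If the eigenvectors converge slowly compared with the separation of the eigenvalues, the Hessian stays ill-conditioned in every fixed basis, however it is scaled (see Section 3.4). Moreover, an expansion applies only below a threshold that depends on the data.

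We show that fixed bases exist for convex analytic problems with a nonempty interior, a nonempty bounded solution set and a self-concordant barrier function. For polynomial data, a number of bases that is *independent of the coefficients* serves for all $\mu>0$, as in linear programming. To our knowledge neither statement was previously known for general semidefinite programs.

Several ingredients come from earlier work. The comparison of barrier Hessians with level sets is standard [NN94]; see [XF24] for a recent use. Schulz [Sch91] showed that a *smooth* convex function of finite type has a weighted homogeneous leading part in suitable linear coordinates, which is the closest precedent for Theorem 3.1. Theorem 2.1 is a variant of the classical normal form of a Fuchsian system [Lev61]. Subdivision into long annuli is an established way to obtain uniform estimates for algebraic functions; see, for example, [BN19].

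### 1.2. Notation and assumptions

Our problem is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_j(x)\ge0,\quad j=1,\dots,m. \tag{1.1}$$

Its feasible set, optimal value and solution set are $\mathcal F$, $f^*$ and $\mathcal X^*$. Our standing assumptions are:

(i) $\mathcal F$ is convex with nonempty interior, and $f$ is convex on $\mathcal F$;

(ii) $\mathcal X^*$ is nonempty and bounded;

(iii) $f$ and $\{c_j\}$ are real-analytic on $\mathbb R^n$.

The functions $c_j$ need not be concave. Thus a constraint $S(x)\succeq0$, with $S$ affine, symmetric and of order $m$, is included by taking $c_j$ to be the $j$th elementary symmetric function of the eigenvalues of $S(x)$. This is a polynomial of degree at most $j$.

The barrier function is $f+\mu F$, and we work with its multiple $\phi_\mu=f/\mu+F$. We call $F$ *admissible* if it is a $\nu$-self-concordant barrier for $\mathcal F$, with $\nu\ge1$, and $\phi_\mu$ is self-concordant for every $\mu>0$ [NN94]. The second condition is automatic if $f$ is linear or quadratic. Any other objective can be moved into the constraints.

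We call $F$ *standard* if $f$ is linear or quadratic and one of the following holds:

- $F=-\sum\ln c_j$, where each $c_j$ is a concave polynomial of degree at most two, positive in the interior of $\mathcal F$;
- $F=-\ln\det S$, where $\mathcal F=\{x:S(x)\succeq0\}$ and $S\succ0$ in the interior of $\mathcal F$.

Standard barriers are admissible, with $\nu=m$.

For admissible $F$, the function $\phi_\mu$ has a positive definite Hessian and a unique minimizer $x_\mu$. The points $x_\mu$ form the barrier trajectory. We write

$$H(x,\mu)=\nabla^2\phi_\mu(x),\qquad H(\mu)=H(x_\mu,\mu),\qquad \|h\|_x=\big(h^TH(x,\mu)h\big)^{1/2}.$$

Points off the trajectory are taken from the regions

$$\mathcal N(\mu,\theta)=\{x:\phi_\mu(x)\le\phi_\mu(x_\mu)+\theta\},\qquad \theta\ge 0.$$

Unmarked norms are two-norms. The symbols $O$, $\Omega$ and $\Theta$ have their usual meanings. If $\Gamma=\operatorname{diag}(\gamma_i)$, then $\mu^\Gamma=\operatorname{diag}(\mu^{\gamma_i})$.

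**Definition 1.1.** *(Equivalence and scaled condition.) For positive definite matrices, $A\sim_\kappa B$ means $\kappa^{-1}B\preceq A\preceq\kappa B$. For matrices depending on $\mu$, $A\sim B$ means that this holds with one constant $\kappa$ for all small $\mu$. The scaled condition number $\chi(A)$ is the infimum of $\operatorname{cond}(\Delta A\Delta)$ over positive diagonal $\Delta$.*

The inequality $\operatorname{diag}(A)\preceq\operatorname{cond}(A)\,A$, applied to $\Delta A\Delta$, gives

$$\operatorname{diag}(A)\preceq\chi(A)\,A,\qquad\text{and hence}\qquad \prod_iA_{ii}\le\chi(A)^n\det A. \tag{1.2}$$

### 1.3. Outline of the paper

Section 2 proves two results about one-parameter families of triangular matrices. Section 3 applies them to the barrier Hessian, first near the solution (Theorem 3.1) and then, for polynomial data, along the whole trajectory (Theorem 3.2). It ends with counterexamples and lower bounds. Section 4 shows what a Cholesky factor reveals, and Section 5 gives consequences for the Newton equations. Theorem 3.2 is an existence result; we do not give an algorithm for locating its arcs.

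## 2. Results on Families of Matrices

In this section $R(\mu)$ is a continuous family of real $n\times n$ upper-triangular matrices with positive diagonal. We put $\mu=e^{-t}$ and also write $R(t)$ for the same family. Let

$$T(t)=R(t+1)R(t)^{-1}. \tag{2.1}$$

**Definition 2.1.** *(Doubling.) For $\beta\ge1$, the family is $\beta$-doubling if $\|R(t')R(t)^{-1}\|\le\beta$ whenever $|t'-t|\le1$.*

**Definition 2.2.** *(Model.) A model of accuracy $\epsilon$ for $R$ on an interval consists of constant real nonsingular matrices $P$ and $V$, and a constant rational diagonal matrix $\Gamma$, such that throughout the interval*

$$\|P\mu^{-\Gamma}V^{-1}R(\mu)^{-1}-I\|\le\epsilon .$$

If $X=P\mu^{-\Gamma}V^{-1}R^{-1}$, then $RV\mu^\Gamma=X^{-1}P$. A model with $\epsilon<1$ therefore satisfies

$$\mu^\Gamma V^TR^TRV\mu^\Gamma\sim_\kappa P^TP,\qquad\kappa=(1-\epsilon)^{-2}. \tag{2.2}$$

The first lemma produces a model wherever $T$ is nearly constant on a complex strip. The accuracy does not depend on the length of the interval, so small variations in $T$ do not accumulate.

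**Lemma 2.1.** *Let $(a,b)$ be an interval, possibly unbounded. Let $q$ be a positive integer, $\beta\ge1$ and $0<\epsilon\le\frac12$, and define*

$$\Lambda=(40q\beta^2)^n,\qquad\eta=\frac{\epsilon}{24n^2q\beta\Lambda^2}. \tag{2.3}$$

*Assume that:*

*(a) $R$ extends to a holomorphic, invertible function of period $2\pi iq$ on the strip $a-1<\operatorname{Re}t<b+2$;*

*(b) $\|T(t)-T_*\|\le\eta$ for $a-1<\operatorname{Re}t<b+1$, where $T_*$ is a real upper triangle with positive diagonal and $\|T_*\|,\|T_*^{-1}\|\le\beta$.*

*Then $R$ has a model of accuracy $\epsilon$ for $a<t<b$, with $\operatorname{cond}(P)\le n\Lambda$.*

*Proof.* Since $\eta\le1/(2\beta)$, both $\|T(t)\|$ and $\|T(t)^{-1}\|$ are at most $2\beta$ on the strip in (b).

We first find the exponents. The element $R_{kk}$ is a holomorphic function of $e^{t/q}$ without zeros on an annulus. Hence $R_{kk}(t)=\exp(\gamma_kt+g(t))$, where $q\gamma_k$ is an integer and $g$ is holomorphic and periodic. The mean of $g$ over a vertical period does not depend on $\operatorname{Re}t$, so the mean of $\ln|T_{kk}|$ is $\gamma_k$. Thus $|T_{kk}|=e^{\gamma_k}$ at some point, and

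$$|e^{\gamma_k}-(T_*)_{kk}|\le\eta,\qquad\frac1{2\beta}\le e^{\gamma_k}\le2\beta .$$

Let $T_0$ be $T_*$ with its diagonal replaced by the numbers $e^{\gamma_k}$. Then $\|T-T_0\|\le2\eta$ and $\|T_0\|\le2\beta$.

Next we bound the spectral projectors of $T_0$. Let $\mathcal E$ be the set of values $\gamma_k$, and let $\delta=1/(8q\beta)$. If $\gamma\in\mathcal E$ and $\alpha\ne\gamma$ is a multiple of $1/q$, then

$$|e^\alpha-e^\gamma|\ge e^\gamma(1-e^{-1/q})\ge2\delta.$$

On the circle $|\lambda-e^\gamma|=\delta$ we consequently have

$$\|(\lambda I-T_0)^{-1}\|\le\frac{\|\lambda I-T_0\|^{n-1}}{|\det(\lambda I-T_0)|}\le\frac{(5\beta)^{n-1}}{\delta^n}\le\Lambda .$$

Integrating around this circle, define

$$E_\gamma=\frac1{2\pi i}\oint(\lambda I-T_0)^{-1}d\lambda,\qquad Z_{\gamma\alpha}=\frac1{2\pi i}\oint\frac{(\lambda I-T_0)^{-1}}{e^\alpha-\lambda}\,d\lambda .$$

The matrices $E_\gamma$, $\gamma\in\mathcal E$, are real projectors that annihilate one another and sum to $I$. Moreover,

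$$E_\gamma=Z_{\gamma\alpha}(e^\alpha I-T_0),\qquad\|E_\gamma\|\le\Lambda,\qquad\|Z_{\gamma\alpha}\|\le\Lambda. \tag{2.4}$$

By (a), $R$ has a Laurent expansion $R(t)=\sum_\alpha R_\alpha e^{\alpha t}$ on the whole strip, where $\alpha$ runs over the multiples of $1/q$. The coefficients are real because $R$ is real on the real axis. Define the constant matrices

$$G=\sum_{\gamma\in\mathcal E}\gamma E_\gamma,\qquad C=\sum_{\gamma\in\mathcal E}E_\gamma R_\gamma .$$

Fix $s\in(a,b)$, and put

$$W(\tau)=R(s+\tau)R(s)^{-1}=\sum_\alpha W_\alpha e^{\alpha\tau},\qquad W_\alpha=e^{\alpha s}R_\alpha R(s)^{-1}.$$

Let $w$ be the maximum of $\|W\|$ on the line $\operatorname{Re}\tau=0$, which is finite by periodicity. Since $W(\tau+1)=T(s+\tau)W(\tau)$, we have $\|W\|\le2\beta w$ on the lines $\operatorname{Re}\tau=\pm1$. On these two lines the function

$$\big(T(s+\tau)-T_0\big)W(\tau)=\sum_\alpha(e^\alpha I-T_0)W_\alpha e^{\alpha\tau}$$

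has norm at most $4\beta\eta w$. Cauchy's estimate and (2.4) give

$$\|E_\gamma W_\alpha\|\le4\Lambda\beta\eta w\,e^{-|\alpha|}\qquad(\gamma\in\mathcal E,\ \alpha\ne\gamma). \tag{2.5}$$

Now write $W(\tau)=\sum_\gamma\sum_\alpha E_\gamma W_\alpha e^{\alpha\tau}$. The terms with $\alpha=\gamma$ add up to $e^{\tau G}X$, where

$$X=\sum_{\gamma\in\mathcal E}E_\gamma W_\gamma=e^{sG}CR(s)^{-1}.$$

Because $|\mathcal E|\le n$ and $\sum_\alpha e^{-|\alpha|}\le3q$, relation (2.5) yields

$$\|W(\tau)-e^{\tau G}X\|\le\sigma w\quad\text{for }\operatorname{Re}\tau=0,\qquad\sigma=12nq\beta\Lambda\eta=\frac{\epsilon}{2n\Lambda}.$$

Taking $\tau=0$ shows that $\|I-X\|\le\sigma w$. Also $\|e^{\tau G}\|\le n\Lambda$ for imaginary $\tau$, so

$$w\le n\Lambda(1+\sigma w)+\sigma w\le n\Lambda+\epsilon w .$$

Hence $w\le2n\Lambda$ and $\|X-I\|\le\epsilon$. This holds for every $s\in(a,b)$, and it shows that $C$ is nonsingular.

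Finally, form $P$ from orthonormal bases of the ranges of the projectors $E_\gamma$. Then $G=P\Gamma P^{-1}$ with $\Gamma$ diagonal and rational, and $\|P\|\le\sqrt n$. Since $\|P^{-1}v\|^2=\sum_\gamma\|E_\gamma v\|^2$, we have $\|P^{-1}\|\le\sqrt n\Lambda$. Taking $V=C^{-1}P$ gives $e^{tG}C=P\mu^{-\Gamma}V^{-1}$, as required. □

A *Puiseux series* means a convergent Laurent series in some root $\mu^{1/q}$, with finitely many negative powers.

**Theorem 2.1.** *(The limit $\mu\to0$.) Suppose that, for small $\mu$, $R$ is $\beta$-doubling and its elements are Puiseux series. Then $R^TR\sim U\mu^{-2\Gamma}U^T$ for a constant orthogonal matrix $U$ and rational exponents $\gamma_1\ge\dots\ge\gamma_n$.*

*Proof.* Condition (a) of Lemma 2.1 holds with $b=\infty$ and $a$ large. The elements of $T$ are Puiseux series that are bounded for real $\mu$, so they contain no negative powers. Hence $T(t)$ converges uniformly as $\operatorname{Re}t\to\infty$, and its limit satisfies (b) when $a$ is large. The lemma and (2.2) give $R^TR\sim V^{-T}\mu^{-2\Gamma}V^{-1}$.

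Order the exponents decreasingly, and factor $V^{-1}=LU^T$ with $L$ lower triangular and $U$ orthogonal. For any nonsingular lower triangle $L$,

$$\mu^{-\Gamma}L\mu^\Gamma\ \text{ and its inverse are bounded as }\mu\to0. \tag{2.6}$$

The factor $L$ may therefore be dropped. □

To treat all values of $\mu$ at once, we need a measure of algebraic complexity.

**Definition 2.3.** *(Degree.) A function $\psi$ of $\mu>0$ has degree at most $D$ if $p(\mu,\psi)=0$ identically for some nonzero real polynomial $p$ of total degree at most $D$. The family $R$ has degree at most $D$ if this is true of every element of $T$, and of every element of $R(\mu)Y$ for every constant real matrix $Y$.*

The next lemma, based on a Newton polygon argument, shows that a bounded algebraic function is nearly constant except near a few values of $t$.

**Lemma 2.2.** *Let $\psi$ have degree at most $D$, with $|\psi(t)|\le\beta$ for real $t$. There is a set $\Sigma$ of at most $D$ real numbers with the following property. Let $0<\eta\le\beta$, and let $J$ be an open interval whose distance from $\Sigma$ is at least*

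$$\rho=D\ln(34D\beta/\eta).$$

*If $\psi$ extends holomorphically to the strip $\operatorname{Re}t\in J$, then $|\psi(t)-\psi(t_0)|\le\eta$ throughout the strip, for every $t_0\in J$.*

*Proof.* Write $p(\mu,y)=\sum_{j=0}^D\mu^jp_j(y)$, and let $a_j$ be the maximum of $|p_j|$ on the complex disc $|y|\le2\beta$. Let $\Sigma$ be the set of breakpoints of the convex piecewise linear function $s\mapsto\max_j(\ln a_j-js)$, where terms with $a_j=0$ are omitted.

One index $k$ attains this maximum on the whole $\rho$-neighborhood of $J$. Comparing terms at $s-\rho$ when $j>k$, and at $s+\rho$ when $j<k$, we obtain

$$a_je^{-js}\le e^{-\rho}a_ke^{-ks}\qquad(s\in J,\ j\ne k).$$

The identity $p(e^{-t},\psi(t))=0$ persists on the strip. Therefore

$$|p_k(\psi(t))|\le De^{-\rho}a_k\qquad\text{whenever }|\psi(t)|\le2\beta. \tag{2.7}$$

Put $\delta=\eta/(2D+2)$. The polynomial $p_k$ has at most $D$ roots, so some circle centered at $\psi(t_0)$, of positive radius less than $\eta$, stays at distance at least $\delta$ from all of them. If $y$ is on this circle, $|y'|\le2\beta$ and $z$ is a root, then $|y'-z|\le(1+4\beta/\delta)|y-z|$. It follows that

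$$a_k\le(17D\beta/\eta)^D\,|p_k(y)| .$$

Since $D<2^D$, this is incompatible with (2.7) if $y=\psi(t)$. Thus $\psi$ never meets the circle. The strip is connected, so $\psi$ remains inside it. □

**Theorem 2.2.** *(All values of $\mu$.) Let $R$ be $\beta$-doubling on $(0,\infty)$ and of degree at most $D$, and let $0<\epsilon\le\frac12$. Then $(0,\infty)$ can be divided into at most $(2nD\beta)^{O(1)}\epsilon^{-2}$ intervals, on each of which $R$ has a model of accuracy $\epsilon$ with*

$$\operatorname{cond}(P)\le n\big(40D^{n^2}\beta^2\big)^n .$$

*Proof.* For each element of $R$, choose a square-free equation $p(\mu,y)=0$ of degree at most $D$. For a diagonal element, which is positive, we may assume that $y$ does not divide $p$. Collect the nonzero complex roots $\mu$ of the resultant of $p$ and $\partial p/\partial y$. For diagonal elements, add the nonzero roots of $p(\mu,0)$. Let $\Sigma_0$ consist of the corresponding numbers $-\ln|\mu|$, so that $|\Sigma_0|\le2n^2D^2$.

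On a vertical strip avoiding $\Sigma_0$, the roots of each equation form at most $D$ disjoint holomorphic branches, which are permuted by $t\mapsto t+2\pi i$. By continuity, each element of $R$ follows a single branch. Hence $R$ extends holomorphically to the strip, with period $2\pi iq$ for some $q\le D^{n^2}$. Its diagonal has no zeros there.

Define $\eta$ by (2.3) with $D^{n^2}$ in place of $q$. Apply Lemma 2.2, with tolerance $\eta/n$, to each element of $T$, and let $\Sigma$ be the union of $\Sigma_0$ and the resulting sets. Then

$$|\Sigma|\le3n^2D^2,\qquad\rho=O\big(Dn^3\ln(2D\beta/\epsilon)\big).$$

Remove from the $t$-axis all points within distance $\rho+2$ of $\Sigma$. At most $|\Sigma|+1$ open intervals remain. Each satisfies the hypotheses of Lemma 2.1, with $T_*$ equal to the value of $T$ at any of its points, and so carries a model of the required kind.

The removed set is covered by $O(|\Sigma|\rho)$ intervals of unit length. On one of them, fix $t_0$ and let $W(t)=R(t)R(t_0)^{-1}$. The elements of $W$ lie in $[-\beta,\beta]$ and have degree at most $D$. For each element, cover this range by a grid of $O(n\beta^2/\epsilon)$ levels with spacing at most $\epsilon/(n\beta)$. Avoid the finitely many levels $y$ at which its equation vanishes identically in $\mu$. Each level is then attained at most $D$ times.

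Cut the unit interval at all these points, obtaining $O(n^3D\beta^2/\epsilon)$ pieces. If $t$ and $t_1$ lie in the same piece, then

$$\|R(t_1)R(t)^{-1}-I\|\le\|W(t_1)-W(t)\|\,\|W(t)^{-1}\|\le\epsilon .$$

Thus $P=I$, $\Gamma=0$ and $V=R(t_1)^{-1}$ form a model on that piece. Adding the numbers of intervals completes the proof. □

## 3. Properties of the Barrier Hessian

### 3.1. Level sets

An admissible barrier need not be algebraic or analytic, so we first compare its Hessian with a norm defined by the problem alone. Let

$$\mathcal L_\mu=\{x\in\mathcal F:f(x)\le f^*+\mu\}.$$

This is a compact convex set with nonempty interior. Let $|\cdot|_\mu$ be the norm whose unit ball is $\mathcal L_\mu-\mathcal L_\mu$. If $\mu'\le\mu$ and $x^*\in\mathcal X^*$, convexity gives

$$x^*+(\mu'/\mu)(\mathcal L_\mu-x^*)\subseteq\mathcal L_{\mu'}\subseteq\mathcal L_\mu,$$

and hence

$$|h|_\mu\le|h|_{\mu'}\le\frac\mu{\mu'}\,|h|_\mu. \tag{3.1}$$

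We use the following facts about self-concordance [Nes04, Sections 4.1–4.2]. Here $x$ is an interior point and $\omega(r)=r-\ln(1+r)$.

(a) If $r=\|y-x\|_x<1$, then $y$ is interior, and $\|h\|_y/\|h\|_x$ lies between $1-r$ and $1/(1-r)$.

(b) If $r=\|y-x_\mu\|_{x_\mu}$, then $\phi_\mu(y)-\phi_\mu(x_\mu)\ge\omega(r)$. If $r<1$, this difference is at most $\omega(-r)$.

(c) Let $\lambda$ be the norm $\|\cdot\|_x$ of the Newton step at $x$. That step, divided by $1+\lambda$, reduces $\phi_\mu$ by at least $\omega(\lambda)$. If $\lambda<1$, then $\|x-x_\mu\|_x\le\lambda/(1-\lambda)$.

(d) $|\nabla F(x)^Th|\le\sqrt\nu\,\|h\|_x$, and $\nabla F(x)^T(y-x)\le\nu$ for $y\in\mathcal F$. In particular, $f(x_\mu)\le f^*+\nu\mu$.

The following lemma is of a familiar type. It does not use assumption (iii).

**Lemma 3.1.** *For every admissible barrier and every $\mu>0$,*

$$\frac1{2\nu}|h|_\mu\le\|h\|_{x_\mu}\le12\nu\,|h|_\mu. \tag{3.2}$$

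*If $x\in\mathcal N(\mu,\theta)$, then $H(x,\mu)\sim_\kappa H(\mu)$ with $\kappa=\frac94e^{18\theta}$.*

*Proof.* Suppose that $\|h\|_{x_\mu}\le1$, and let $y=x_\mu\pm h/2$. By (b), $\phi_\mu(y)\le\phi_\mu(x_\mu)+\frac15$. By convexity and (d), $F(y)\ge F(x_\mu)-\sqrt\nu/2$. Therefore

$$f(y)\le f^*+\mu\big(\nu+\tfrac15+\tfrac12\sqrt\nu\big)\le f^*+2\nu\mu .$$

Thus $|h|_{2\nu\mu}\le1$, and (3.1) gives the first inequality in (3.2).

Next let $y\in\mathcal L_\mu$ and $z=(x_\mu+y)/2$. Integrating the second inequality in (d) along the segment gives $F(z)\le F(x_\mu)+\nu\ln2$. Convexity gives $f(z)\le f(x_\mu)+\mu/2$. By (b),

$$\omega(\|z-x_\mu\|_{x_\mu})\le\nu\ln2+\tfrac12<\nu\,\omega(3)\le\omega(3\nu).$$

Hence $\|y-x_\mu\|_{x_\mu}\le6\nu$ for every $y\in\mathcal L_\mu$, which proves the second inequality.

For the last statement, take the steps in (c), starting from $x$, as long as $\lambda>\frac14$. By (a), each changes the local norm by a factor of at most $1+\lambda$. In this range $\ln(1+\lambda)\le9\,\omega(\lambda)$, so the product of the factors is at most $e^{9\theta}$. The final point is within local distance $\frac13$ of $x_\mu$, which contributes a further factor $\frac32$. □

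Let $\{h:\|R_L(\mu)h\|\le1\}$ be the ellipsoid of least volume containing $\mathcal L_\mu-\mathcal L_\mu$, where $R_L$ is upper triangular with positive diagonal. This ellipsoid is unique and depends continuously on the set. By John's theorem [Joh48],

$$\|R_L(\mu)h\|\le|h|_\mu\le\sqrt n\,\|R_L(\mu)h\|. \tag{3.3}$$

We need two results from real geometry. First, a function of one variable defined by a first-order formula in polynomials and analytic functions restricted to compact cubes is a Puiseux series for small positive arguments [vdD86].

Second, suppose a subset of $\mathbb R^2$ is defined using at most three blocks of at most $k$ quantified variables, and $s$ real polynomials of degree at most $d'\ge2$. Then it has a quantifier-free description in which the number and degrees of the polynomials are at most $(sd')^{O(k^3)}$ [BPR06, Theorem 14.16]. If the subset is the graph of a function, it has no interior, so the product of the nonzero polynomials in that description vanishes on it. The function then has degree at most $(sd')^{O(k^3)}$.

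**Lemma 3.2.** *The family $R_L$ is $e\sqrt n$-doubling, and its elements are Puiseux series for small $\mu$. If $f$ and $\{c_j\}$ are polynomials of degree at most $d$, then $R_L$ has degree at most $(2md)^{O(n^7)}$. For a standard barrier, the Cholesky factor of $H(\mu)$ is $24e\nu^2$-doubling and satisfies the same degree bound.*

*Proof.* The doubling constants follow from (3.1)–(3.3).

Among upper triangles with positive diagonal, $R=R_L(\mu)$ is characterized by two conditions:

- $\|R(x-y)\|^2\le1$ for all $x,y\in\mathcal L_\mu$;
- for every upper triangle $R'$ with $\det R'>\det R$, there are $x,y\in\mathcal L_\mu$ with $\|R'(x-y)\|^2>1$.

For $\mu\le1$ the level sets lie in a fixed cube, so the first quoted result gives the Puiseux expansions.

For polynomial data, an element of $R_L(\mu)Y$ or of $R_L(\mu/e)R_L(\mu)^{-1}$ is defined by placing one existential block in front of these conditions. The numbers $f^*$ and $e$ and the elements of $Y$ appear only as real coefficients. The formula has three blocks of $O(n^2)$ variables, and $O(m+n^2)$ polynomials of degree at most $\max(d,n,4)$. The second quoted result gives the degree bound.

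For a standard barrier, $F=-\ln p$, where $p$ is a polynomial of degree at most $2m$. The Cholesky factor $R$ of $H(\mu)$ is characterized by the existence of $x\in\mathcal F$ with

$$p>0,\qquad p\nabla f=\mu\nabla p,\qquad\mu p^2R^TR=p^2\nabla^2f+\mu(\nabla p\nabla p^T-p\nabla^2p).$$

The same argument applies. □

### 3.2. Near the solution

In a degenerate problem, the null space of the active constraints is replaced by a chain of nested subspaces.

**Theorem 3.1.** *(Fixed subspaces.) Under assumptions (i)–(iii), there are an orthogonal matrix $U=(u_1\ \cdots\ u_n)$ and rational numbers $1\ge\gamma_1\ge\dots\ge\gamma_n\ge0$, depending only on the problem, with the following properties.*

1. *For every admissible barrier and every fixed $\theta$, uniformly for $x\in\mathcal N(\mu,\theta)$,*
$$H(x,\mu)\sim U\mu^{-2\Gamma}U^T. \tag{3.4}$$
2. *For a standard barrier, $\mu^\Gamma U^TH(\mu)U\mu^\Gamma$ has a positive definite limit as $\mu\to0$.*
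3. *The exponents and the subspaces $\mathcal Z_\gamma=\operatorname{span}\{u_i:\gamma_i\le\gamma\}$ are unique. The subspace $\mathcal Z_0$ is the span of $\mathcal X^*-\mathcal X^*$.*
4. *For any $x^*\in\mathcal X^*$, $\ \max_{x\in\mathcal L_\mu}|u_i^T(x-x^*)|=\Theta(\mu^{\gamma_i})$.*

*Proof.* Apply Theorem 2.1 to $R_L$. By (3.3), uniformly in $h$,

$$|h|_\mu=\Theta\big(\|\mu^{-\Gamma}U^Th\|\big). \tag{3.5}$$

Taking $h=u_i$ and using (3.1) shows that $0\le\gamma_i\le1$. Part 1 follows from (3.5) and Lemma 3.1. The matrix in part 2 is a Puiseux series that is bounded and has a bounded inverse, so it has a positive definite limit.

Relation (3.5) shows that $\mathcal Z_\gamma=\{h:|h|_\mu=O(\mu^{-\gamma})\}$. This determines the subspaces, and their dimensions determine the exponents. In particular, $\mathcal Z_0$ is spanned by $\bigcap_\mu(\mathcal L_\mu-\mathcal L_\mu)$, which equals $\mathcal X^*-\mathcal X^*$ by compactness. Finally, (3.5) shows that $\mathcal L_\mu$ has width $\Theta(\mu^{\gamma_i})$ in the direction $u_i$. Since $x^*\in\mathcal L_\mu$, part 4 follows. □

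When the assumptions of [Wr92] also hold, the exponents are $1$ and $\frac12$, and $\mathcal Z_{1/2}$ is the null space of the Jacobian of the active constraints. In general, any rational numbers $\gamma_i=a_i/b_i$ in $[0,1]$, with $\gamma_1=1$, can occur: minimize $x_1$ subject to $x_1\ge0$ and $x_i^{2b_i}\le x_1^{2a_i}$ for $i\ge2$.

The slack matrix of a semidefinite program has the same structure, and hence so does the dual matrix $\mu S(x_\mu)^{-1}$.

**Corollary 3.1.** *For the standard barrier $-\ln\det S$, there are a constant orthogonal matrix $U_S$ and a rational diagonal matrix $\Gamma_S$ such that $\mu^{-\Gamma_S}U_S^TS(x_\mu)U_S\mu^{-\Gamma_S}$ has a positive definite limit as $\mu\to0$.*

*Proof.* If $|\ln(\mu'/\mu)|\le1$, then $x_\mu$ and $x_{\mu'}$ both lie in $\mathcal L_{e\nu\mu}$. By (3.1) and (3.2), $\|x_{\mu'}-x_\mu\|_{x_\mu}\le12e\nu^2$. Since

$$\|S(x)^{-1/2}\big(S(y)-S(x)\big)S(x)^{-1/2}\|\le\|y-x\|_x,$$

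we obtain $S(x_{\mu'})\preceq(1+12e\nu^2)S(x_\mu)$. The Cholesky factor of $S(x_\mu)$ is thus doubling and semialgebraic. Apply Theorem 2.1, and conclude as in part 2 above. □

### 3.3. Along the whole trajectory

The constants in Theorem 3.1, and the meaning of "small $\mu$", depend on the data. Our main result removes this dependence.

**Theorem 3.2.** *(Finitely many bases.) Let (i) and (ii) hold, and let $f$ and $\{c_j\}$ be polynomials of degree at most $d$, where $m,d\ge1$. There is an absolute constant $c_0$ such that the following statements hold with $N=(2md)^{c_0n^{10}}$.*

1. *The range $0<\mu<\infty$ can be divided into at most $N$ intervals. Each carries a nonsingular matrix $V$, a rational diagonal matrix $\Gamma$ and a positive definite matrix $M$ with $\operatorname{cond}(M)\le N$. These do not depend on the barrier. For every admissible barrier and every $\mu$ in the interval,*
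$$\mu^\Gamma V^TH(\mu)V\mu^\Gamma\sim_\kappa M, \tag{3.6}$$
*where $\kappa=576\,n\nu^2$.*
2. *Given a standard barrier and $0<\epsilon\le1$, there is a division into at most $N\epsilon^{-2}$ intervals on which (3.6) holds for that barrier, with $\operatorname{cond}(M)\le N$ and $\kappa=1+\epsilon$.*

*Proof.* Let $D=(2md)^{O(n^7)}$ be the degree bound of Lemma 3.2. Apply Theorem 2.2 to $R_L$ with accuracy $\frac12$, and put $M=P^TP$. Both the number of intervals and

$$\operatorname{cond}(M)\le n^2\big(40D^{n^2}\beta^2\big)^{2n}$$

are at most $(2md)^{O(n^{10})}$. By (2.2), $\mu^\Gamma V^TR_L^TR_LV\mu^\Gamma\sim_4M$. By (3.2) and (3.3), $H(\mu)$ and $R_L^TR_L$ are equivalent with factor $144n\nu^2$. This proves part 1.

For part 2, apply Theorem 2.2 to the Cholesky factor of $H(\mu)$, with accuracy $\epsilon/4$ and $\beta=24em^2$. The result follows from (2.2), since $(1-\epsilon/4)^{-2}\le1+\epsilon$. □

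In particular, $\chi(V^TH(\mu)V)\le\kappa^2N$ on each interval, whatever the coefficients of the problem. By Lemma 3.1, (3.6) extends to $\mathcal N(\mu,\theta)$ when $\kappa$ is multiplied by $\frac94e^{18\theta}$. We have not tried to reduce the exponent $n^{10}$.

### 3.4. Examples

We begin with a problem in which strict complementarity fails:

$$\text{minimize } x_1\quad\text{subject to}\quad x_1-x_2^2\ge0,\quad x_2-x_3^2\ge0. \tag{3.7}$$

For the standard barrier, $x_\mu=(3\mu/2,\ \sqrt{\mu/2},\ 0)^T$. Direct calculation gives $H(\mu)=\mu^{-\Gamma}M\mu^{-\Gamma}$, with

$$\Gamma=\operatorname{diag}\big(1,\tfrac12,\tfrac14\big),\qquad M=\begin{pmatrix}1&-\sqrt2&0\\-\sqrt2&6&0\\0&0&2\sqrt2\end{pmatrix}.$$

There are three scales, and the first two remain coupled in the limit.

Convexity cannot be dropped from Theorem 3.1. Consider

$$\text{minimize }(x_2-x_1^2)^2+x_1^6\quad\text{subject to}\quad x_1\ge0, \tag{3.8}$$

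with $F=-\ln x_1$. On the trajectory, $x_2=x_1^2$ and $6x_1^6=\mu$, and the Hessian of $f+\mu F$ is

$$\begin{pmatrix}8x_1^2+36x_1^4&-4x_1\\-4x_1&2\end{pmatrix}.$$

Its eigenvalues have orders $1$ and $x_1^4$, and its eigenvectors converge. In any fixed basis, however, the product of the diagonal elements is $\Omega(x_1^2)$, while the determinant is $\Theta(x_1^4)$. By (1.2), the scaled condition number tends to infinity.

Convexity without assumption (iii) is not sufficient either. Consider the entropy problem

$$\text{minimize } x_1\quad\text{subject to}\quad x_2\ln x_2\le x_3\le x_2\ln(x_1/x_2), \tag{3.9}$$

where the feasible set is the closure of its part with $x_1,x_2>0$. This set is convex with nonempty interior. The constraints imply $x_2^2\le x_1$, and the origin is the only solution. The linear map

$$\Phi_\mu x=\big(\mu x_1,\ \sqrt\mu\,x_2,\ \sqrt\mu\,(x_3+\tfrac12x_2\ln\mu)\big)^T$$

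takes $\mathcal L_1$ onto $\mathcal L_\mu$. Lemma 3.1 gives $H(\mu)\sim\Phi_\mu^{-T}\Phi_\mu^{-1}$ for every admissible barrier, so $\det H(\mu)=\Theta(\mu^{-4})$. For a fixed nonzero vector $v$,

$$v^TH(\mu)v=\begin{cases}\Theta(\mu^{-2})&\text{if }v_1\ne0,\\ \Theta(\mu^{-1}\ln^2\mu)&\text{if }v_1=0,\ v_2\ne0,\\ \Theta(\mu^{-1})&\text{if }v_1=v_2=0.\end{cases}$$

A basis contains at least one vector of the first kind and at most one of the third. The product of the diagonal elements is therefore $\Omega(\mu^{-4}\ln^2\mu)$. By (1.2), $\chi(V^TH(\mu)V)\to\infty$ for every fixed nonsingular $V$.

We turn to the size of $N$. For a linear program, $H=A^T\Delta^2A$. Choosing $n$ rows of $\Delta A$ with maximal volume gives, by Cramer's rule, a basis from a finite list in which $\chi\le1+n(m-n)$. No polynomial bound of this kind holds in semidefinite programming.

Let $\mathcal M_n$ be the set of moment vectors $(\mathbb Es,\dots,\mathbb Es^n)$ of random variables $s\in[0,1]$. It is defined by two Hankel matrix inequalities of total order $n+1$ [KS66], so it has a standard barrier with $\nu=n+1$.

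**Theorem 3.3.** *(The condition number can be exponential.) For the problem of minimizing $x_n$ over $\mathcal M_n$, every admissible barrier and every fixed nonsingular $V$ satisfy*

$$\liminf_{\mu\to0}\ \chi\big(V^TH(\mu)V\big)\ge\frac{4^n}{(192\,n\nu^2)^2}.$$

*Proof.* Identify a vector $b$ with the polynomial whose coefficient of $s^k$ is its $k$th component. Let $w_\mu(b)$ be the length of the range of $b^Tx=\mathbb E\,b(s)$ over $\mathcal L_\mu$. This is the norm dual to $|\cdot|_\mu$, so (3.2) gives

$$\frac{w_\mu(b)}{12\nu}\le\big(b^TH(\mu)^{-1}b\big)^{1/2}\le2\nu\,w_\mu(b). \tag{3.10}$$

Suppose that $\chi(V^THV)\le\bar\chi$ along a sequence $\mu\to0$, and let $b_1,\dots,b_n$ be the columns of $V^{-T}$. A matrix and its inverse have the same scaled condition number. Applying (1.2) to $(V^THV)^{-1}$ and using (3.10), we obtain, for all $y$ and $k$,

$$w_\mu(y_kb_k)\le24\nu^2\sqrt{\bar\chi}\ w_\mu\Big(\sum_jy_jb_j\Big). \tag{3.11}$$

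Put $\sigma=\mu^{1/n}\le1$. Jensen's inequality, together with the point masses at $0$ and $\sigma$, shows that $w_\mu(s^k)=\sigma^k$. A fixed polynomial with lowest term $s^k$ thus has $w_\mu=(1+o(1))\sigma^k$.

Scale each $b_j$ so that its lowest coefficient is one. No two can have the same lowest term, since their difference would violate (3.11). After reordering, $b_k$ has lowest term $s^k$.

Let $a(z)=z(1-z)^{n-1}=\sum_k a_kz^k$, and take $y_k=a_k\sigma^{-k}$. Then $\sum_k y_kb_k$ differs from $a(s/\sigma)$ by a polynomial with $w_\mu=O(\sigma)$. Since $|a(z)|\le1+z^n$ for $z\ge0$, we have $|\mathbb E\,a(s/\sigma)|\le2$ on $\mathcal L_\mu$, and so $w_\mu(a(s/\sigma))\le4$. In the limit, (3.11) gives $|a_k|\le96\nu^2\sqrt{\bar\chi}$. The result follows because $\max_k|a_k|\ge2^{n-1}/n$. □

The number of intervals can also be exponential. The example is adapted from the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [ABGJ18].

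**Theorem 3.4.** *(The number of intervals can be exponential.) Let $n=2r+2$ and $\kappa\ge1$. There is a linear program with $n$ variables and $5r+3$ constraints, satisfying (i) and (ii), for which any division with property (3.6) for the standard barrier has at least $2^r/n^2$ intervals.*

*Proof.* Let $K$ be large. Minimize $y_0$ over nonnegative variables $y_j,z_j$, $0\le j\le r$, subject to $z_0\le1$ and

$$y_{j+1}\le y_j,\qquad y_{j+1}\le z_j,\qquad z_{j+1}\le e^{-K/2^j}(y_j+z_j),\qquad 0\le j<r.$$

The minimum of each variable over $\mathcal L_\mu$ is zero. The maxima satisfy $\bar y_0=\mu$, $\bar z_0=1$ and

$$\bar y_{j+1}=\min(\bar y_j,\bar z_j),\qquad\bar z_{j+1}=e^{-K/2^j}(\bar y_j+\bar z_j).$$

Put $\delta_j=\ln(\bar z_j/\bar y_j)$. Then $\delta_0=t$, and $\delta_{j+1}$ differs from $|\delta_j|-K/2^j$ by at most $\ln2$. The map $\delta\mapsto|\delta|-K/2^j$ is 1-Lipschitz and folds $[-2K/2^j,\,2K/2^j]$ onto $[-K/2^j,\,K/2^j]$. Hence there are $2^r+1$ increasing values of $t$ at which $\delta_r$ is within $r\ln2$ of $\pm2K/2^r$, with alternating signs.

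On an interval where (3.6) holds, consider the diagonal elements of $V\mu^\Gamma M^{-1}\mu^\Gamma V^T$ corresponding to $z_r$ and $y_r$. By (3.10), they are within a factor $144\nu^2\kappa$ of $\bar z_r^2$ and $\bar y_r^2$. This factor does not depend on $K$. For large $K$, their difference therefore has the sign of $\delta_r$ at each selected value of $t$ in the interval.

That difference is a combination of at most $n^2$ powers of $\mu$. By Descartes' rule it changes sign fewer than $n^2$ times. Each interval thus contains at most $n^2$ of the selected values. □

## 4. Cholesky Factors of the Barrier Hessian

The exponents and subspaces of Theorem 3.1 were defined through level sets, which an algorithm does not know. We now show that they are revealed by the exact Cholesky factorization

$$\Pi^TH\Pi=R^TR,\qquad H=H(x,\mu),$$

where $\Pi$ is a permutation. With diagonal pivoting, the elements $R_{kk}$ are nonincreasing and $|R_{kj}|\le R_{kk}$.

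Let $\tilde U=(\tilde u_1\ \cdots\ \tilde u_n)$ be an orthogonal matrix for which $R\Pi^T\tilde U$ is lower triangular. Its last $n-k$ columns span the subspace that the procedure of [Wr92] takes as the null space when the factorization is stopped after $k$ steps.

**Theorem 4.1.** *Assume (i)–(iii), fix an admissible barrier and $\theta$, and let $U$ and $\Gamma$ be as in Theorem 3.1. The following statements hold as $\mu\to0$, uniformly for $x\in\mathcal N(\mu,\theta)$.*

1. *The $k$th largest eigenvalue of $H$ is $\Theta(\mu^{-2\gamma_k})$.*
2. *For every fixed $\Pi$ there is a permutation $\pi$ such that $R_{kk}=\Theta(\mu^{-\gamma_{\pi(k)}})$ for all $k$.*
3. *With diagonal pivoting, $R_{kk}=\Theta(\mu^{-\gamma_k})$ and*
$$u_i^T\tilde u_j=O\big(\mu^{|\gamma_i-\gamma_j|}\big). \tag{4.1}$$
*Relation (4.1) also holds if $\tilde U$ is an orthogonal matrix of eigenvectors of $H$, ordered by decreasing eigenvalue.*

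*Proof.* Part 1 follows from (3.4) and the monotonicity of eigenvalues.

For part 2, use the Bruhat decomposition $U^T\Pi=L\Pi'Y$, where $L$ is lower triangular, $\Pi'$ is a permutation and $Y$ is upper triangular. All three are constant and nonsingular. By (3.4) and (2.6),

$$\Pi^TH\Pi\sim Y^T\Delta^2Y,\qquad\Delta=\Pi'^T\mu^{-\Gamma}\Pi' .$$

The $k$th Cholesky pivot of a positive definite matrix $A$ is the minimum of $y^TAy$ subject to $y_k=1$ and $y_{k+1}=\dots=y_n=0$. Equivalent matrices therefore have pivots of the same order. The pivots of $Y^T\Delta^2Y$ are $Y_{kk}^2\Delta_{kk}^2$, which proves part 2.

There are only finitely many permutations, and diagonal pivoting sorts the pivots. This gives the first claim of part 3.

Row $i$ of $R$ has norm at most $\sqrt nR_{ii}$, and column $j$ of $R\Pi^T\tilde U$ is zero above row $j$. Hence

$$\tilde u_j^TH\tilde u_j\le n^2R_{jj}^2=O(\mu^{-2\gamma_j}).$$

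For eigenvectors, the same order estimate is part 1. In either case (3.4) shows that $X=\mu^{-\Gamma}U^T\tilde U\mu^\Gamma$ is bounded. Since $|\det X|=1$, the inverse $X^{-1}=\mu^{-\Gamma}\tilde U^TU\mu^\Gamma$ is also bounded. The $(i,j)$ element of $X$ and the $(j,i)$ element of $X^{-1}$ are $\mu^{\pm(\gamma_j-\gamma_i)}u_i^T\tilde u_j$, and (4.1) follows. □

Whenever $\gamma_k>\gamma_{k+1}$, the last $n-k$ columns of $\tilde U$ thus approximate $\mathcal Z_{\gamma_{k+1}}$ to within $O(\mu^{\gamma_k-\gamma_{k+1}})$. The number of bounded pivots, in any fixed order, is the dimension of the solution set. No information about the active constraints is used.

For problem (3.7) and small $\mu$, the factor is

$$R=\begin{pmatrix}\mu^{-1}&-\sqrt2\,\mu^{-1/2}&0\\&2\mu^{-1/2}&0\\&&2^{3/4}\mu^{-1/4}\end{pmatrix}.$$

Its first row makes an angle $\Theta(\mu^{1/2})$ with $u_1$, so (4.1) cannot be improved in general, even on the trajectory. Part 2 depends on convexity. In problem (3.8), without interchanges, both pivots of the displayed Hessian have order $x_1^2$, although its eigenvalues have orders $1$ and $x_1^4$.

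## 5. Bases from Two Hessians; the Newton Equations

### 5.1. Bases from two Hessians

On any interval of Theorem 3.2, a suitable basis can be obtained from Hessians alone. A basis that diagonalizes two of them reduces all the intermediate ones to scaled matrices of bounded condition.

**Corollary 5.1.** *Let $\mu_0$ and $\mu_1$ lie in the same interval of Theorem 3.2. Choose $\tilde V$ so that $\tilde V^TH(\mu_0)\tilde V=I$ and $\tilde V^TH(\mu_1)\tilde V=\Delta$ is diagonal. Then, for $0\le s\le1$,*

$$\tilde V^TH(\mu_0^{1-s}\mu_1^s)\tilde V\sim_{(\kappa N)^2}\Delta^s .$$

*Proof.* Multiply $V$ by a scalar so that $\|M\|=1$, and let $\hat H(\mu)=V^{-T}\mu^{-2\Gamma}V^{-1}$. Then $H\sim_{\kappa N}\hat H$ on the interval. The weighted geometric mean

$$A\,\#_s\,B=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$$

is monotone in both arguments and commutes with congruences [KA80]. Hence

$$H(\mu_0)\,\#_s\,H(\mu_1)\ \sim_{\kappa N}\ \hat H(\mu_0)\,\#_s\,\hat H(\mu_1)=\hat H(\mu_0^{1-s}\mu_1^s)\ \sim_{\kappa N}\ H(\mu_0^{1-s}\mu_1^s).$$

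Congruence by $\tilde V$ turns the first matrix into $\Delta^s$. □

The curves $s\mapsto A\,\#_s\,B$ are the geodesics of the cone of positive definite matrices. For polynomial data, the Hessian therefore stays within a distance independent of the coefficients from a union of at most $N$ geodesic pieces. This is a nonlinear counterpart of the piecewise linear logarithmic limit of the central path in [ABGJ18].

### 5.2. An approximate Newton step

The Newton step is $p=-H(x,\mu)^{-1}\nabla\phi_\mu(x)$. For standard barriers it can be approximated, close to the whole trajectory, by solving systems drawn from a fixed finite list.

**Corollary 5.2.** *Consider a standard barrier, and an interval from part 2 of Theorem 3.2 with $\epsilon\le\frac1{10}$. Let $\mu$ lie in this interval, and let $\|x-x_\mu\|_{x_\mu}\le\epsilon$. Define $\tilde p$ by*

$$Mz=-\mu^\Gamma V^T\nabla\phi_\mu(x),\qquad\tilde p=V\mu^\Gamma z .$$

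*Then $\|\tilde p-p\|_x\le4\epsilon\,\|p\|_x$.*

*Proof.* Let $\hat H=V^{-T}\mu^{-\Gamma}M\mu^{-\Gamma}V^{-1}$. By (3.6) and fact (a) of Section 3.1, $H(x,\mu)$ and $\hat H$ are equivalent with factor $(1+\epsilon)/(1-\epsilon)^2\le1+4\epsilon$. We have $\tilde p=\hat H^{-1}H(x,\mu)p$. The matrix $\hat H^{-1}H(x,\mu)$ is self-adjoint in the local inner product, and its eigenvalues are within $4\epsilon$ of one. □

Once $V$ and $\Gamma$ are known and $M$ is factorized, each such step costs $O(n^2)$ operations and $n$ scalar powers, in addition to the gradient. For fixed $\epsilon$, neither the number of matrices $M$ nor their condition depends on the coefficients or on the final value of $\mu$.

The fixed bases also control the effect of rounding. Let $A=V^TH(\mu)V$, and let $E$ be symmetric with $|E_{ij}|\le\delta\sqrt{A_{ii}A_{jj}}$. Then (1.2) gives

$$|y^TEy|\le n\delta\,\chi(A)\,y^TAy\le n\delta\kappa^2N\,y^TAy .$$

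Barring overflow and underflow, the errors from storing $A$ and computing its Cholesky factor have this form, with $\delta$ of order $n$ times the unit roundoff [Dem89]. The number of significant digits needed for these two operations thus depends only on $n$, $m$, $d$ and $\nu$. This statement does not cover the errors made in forming $A$.
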